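\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\Z{\mathbb Z}
\def\cD{\mathcal D}
\def\cN{\mathcal N}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\spa{\operatorname{span}}
\def\jb#1{\langle #1\rangle}
\def\endpf{\hfill$\square$\medskip}

\begin{document}

\title{\bf The Triangular Form of the Fredholm Transform for a Kuramoto-Sivashinsky Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Coron and L\"u stabilized a Kuramoto-Sivashinsky equation by means of a Fredholm transform $I-K$, and showed that $K$, like a Volterra operator, has spectral radius zero. We ask in which coordinates $K$ is triangular. Under their two nonresonance assumptions, we prove that the nonzero closed invariant subspaces of $K$ are exactly the tails of one orthonormal basis. This basis is generated by an explicit analytic function and does not depend on the decay rate. It turns the linearized equation into an infinite tridiagonal chain, on which $I-K$ is the recursion of finite-dimensional backstepping. In the space variable, on the contrary, no nonzero bounded transform of Volterra type leads to the damped equation, even with two $L^2$-continuous feedbacks at the controlled end.

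We also consider the Fredholm backstepping transforms of self-adjoint and skew-adjoint systems with one input, control coefficients bounded away from zero, and separated eigenvalues with counting function $dt^\rho+O(1)$, $0<\rho<1$, on one half-axis or on both. The same description of the invariant subspaces always holds in the second case. In the first case it holds if and only if $\rho<1/2$.
\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification}. 93D15, 47A15, 93B17, 35Q53.

\medskip
\noindent{\bf Key Words}. Kuramoto-Sivashinsky equation, backstepping, Fredholm transform, invariant subspace, unicellular operator.

\section{Introduction}

We study the linearized Kuramoto-Sivashinsky (K-S) control system
\begin{equation}\label{ks}
\left\{
\begin{array}{ll}
v_t+v_{xxxx}+\lambda v_{xx}=0 &\mbox{in }(0,+\infty)\times(0,1),\\
v(t,0)=v(t,1)=0 &\mbox{on }(0,+\infty),\\
v_{xx}(t,0)=f(t),\ v_{xx}(t,1)=0 &\mbox{on }(0,+\infty),
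\end{array}
\right.
\end{equation}
where $\lambda>0$. Let $A$ be the operator $-\partial_x^4-\lambda\partial_x^2$ in $L^2(0,1)$, with the boundary conditions of \eqref{ks} for $f=0$. Its eigenvalues and eigenfunctions are
$$
\mu_j=-j^4\pi^4+\lambda j^2\pi^2,\qquad \varphi_j(x)=\sqrt2\sin(j\pi x),\qquad j\in\Z^+=\{1,2,\dots\}.
$$
Let $a\in\R$ and assume that
\begin{equation}\label{nonres}
\lambda\notin\cN=\{(j^2+l^2)\pi^2:\ j,l\in\Z^+,\ j\ne l\},\qquad
a\notin\cN_1=\{\mu_l-\mu_j:\ j,l\in\Z^+\}.
\end{equation}
In particular $a\neq0$. In \cite{CL}, Coron and L\"u constructed an operator
$$
(Kv)(x)=\int_0^1k(x,y)v(t,y)\,dy
$$
such that, under the feedback $f(t)=\int_0^1k_{xx}(0,y)v(t,y)dy$, the function $w=(I-K)v$ solves $w_t=(A-a)w$. They deduced the local rapid stabilization of the nonlinear K-S equation.

Two points in \cite{CL} lead to our question. First, the kernel is allowed to live on the whole square, because the equations for a kernel supported in a triangle are overdetermined. Whether a Volterra transform exists is left undecided. Second, the invertibility of $I-K$ is obtained by proving that the spectral radius of $K$ is zero, as it would be for a Volterra operator. It is then natural to ask:

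\begin{center}
{\it In which coordinates is $K$ triangular, and what does \eqref{ks} become in them?}
\end{center}

The triangular forms of a compact operator correspond to its maximal chains of closed invariant subspaces \cite{Ringrose}. So the problem is to find these subspaces. Put $s_j=(j^2\pi^2-\lambda)^{1/2}$ and
\begin{equation}\label{psi}
\psi(x)=\sum_{j\in\Z^+}(-1)^j\,j\,(2j^2\pi^2-\lambda)\,\frac{s_j}{\sinh s_j}\,\sin(j\pi x).
\end{equation}
If $\lambda=j^2\pi^2$ or $\lambda=2j^2\pi^2$, the $j$-th coefficient is defined by continuity in $\lambda$. Since $\lambda\notin\cN$, all the coefficients are finite, real and nonzero. They decay exponentially, so $\psi$ is analytic and lies in the domain of every power of $A$.

Let $e_0,e_1,\dots$ be obtained from $\psi,A\psi,A^2\psi,\dots$ by the Gram-Schmidt process. Then $e_n=P_n(A)\psi$, where the $P_n$ are the orthonormal polynomials of the measure $\sum_j(\psi,\varphi_j)^2\delta_{\mu_j}$. They satisfy a recurrence
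\begin{equation}\label{rec}
zP_n(z)=\alpha_{n-1}P_{n-1}(z)+\beta_nP_n(z)+\alpha_nP_{n+1}(z),\qquad n\ge0,
\end{equation}
with $\alpha_{-1}=0$, and $\alpha_n>0$, $\beta_n\in\R$ for $n\geq 0$. None of these objects depends on $a$. Our main result is the following.

\begin{theorem}\label{th1}
Assume \eqref{nonres}. Then $\{e_n\}_{n\ge0}$ is an orthonormal basis of $L^2(0,1)$, and the closed subspaces invariant under $K$ are exactly $\{0\}$ and
$$
M_n=\overline{\spa}\{e_m:\ m\ge n\},\qquad n\ge0.
$$
\end{theorem}

Thus $K$ is unicellular, that is, its closed invariant subspaces form a single chain. Up to factors of modulus one, $\{e_n\}_{n\geq0}$ is the only orthonormal basis in which the matrix of $K$ is lower triangular. Moreover, every nonzero closed invariant subspace has finite codimension. Hence $K$ is not similar to any integral operator of the form $\int_x^1$ or $\int_0^x$.

The next result answers the second half of the question.

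\begin{theorem}\label{th2}
Assume \eqref{nonres}. Let $v$ solve \eqref{ks}, with any initial datum in $L^2(0,1)$ and any control $f\in L^2_{loc}([0,+\infty))$. Put $v_n=(v,e_n)$ and $w_n=((I-K)v,e_n)$. Then, for every $n\ge0$,
\begin{gather}
\dot v_n=\alpha_{n-1}v_{n-1}+\beta_nv_n+\alpha_nv_{n+1},\label{chain}\\
w_0=v_0,\qquad \alpha_nw_{n+1}=\dot w_n+(a-\beta_n)w_n-\alpha_{n-1}w_{n-1}.\label{back}
\end{gather}
Furthermore, with convergence in $L^2((0,1)\times(0,1))$,
\begin{equation}\label{kernel}
k(x,y)=\sum_{0\le m<n}\kappa_{nm}e_n(x)e_m(y),\quad\mbox{where}\quad P_n(z)-P_n(z+a)=\sum_{m<n}\kappa_{nm}P_m(z).
\end{equation}
\end{theorem}

System \eqref{chain} is in strict-feedback form, with $v_{n+1}$ acting as the control of the $n$-th equation. Formula \eqref{back} is the backstepping recursion for ordinary differential equations \cite{KKK}. In \cite{BK}, this recursion was applied to finite difference approximations of a heat equation. Here it is exact: the Fredholm transform of \cite{CL} is integrator backstepping with infinitely many steps.

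\begin{remark}\label{rem1}
The control does not appear in \eqref{chain}. It enters as a boundary condition at $n=\infty$, see \eqref{infinity}. By \eqref{rec} and \eqref{chain}, $v(t)=\sum_n[P_n(d/dt)v_0](t)\,e_n$. So the bounded functional $v_0$ plays the role that a boundary trace plays in the flatness approach to the heat equation \cite{LMR}.
\end{remark}

Theorem \ref{th1} concerns one particular transform. We next exclude every Volterra transform in the variable $x$. Say that $T\in\mathcal L(L^2(0,1))$ is {\it of Volterra type} if, for every $s\in(0,1)$, $Tv=0$ on $(s,1)$ whenever $v=0$ on $(s,1)$. This includes the transforms $v-\int_x^1\hat k(x,y)v(y)dy$ considered in \cite{CL}. Let $F_1,F_2$ be continuous linear forms on $L^2(0,1)$, and set $L_\lambda=\partial_x^4+\lambda\partial_x^2$,
$$
\cD=\{v\in H^4(0,1):\ v(1)=v''(1)=0\},\qquad \cD_F=\{v\in\cD:\ v(0)=F_1v,\ v''(0)=F_2v\}.
$$

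\begin{theorem}\label{th3}
Let $\lambda,\tilde\lambda,a$ be arbitrary real numbers. There is a nonzero operator $T$ of Volterra type such that
\begin{equation}\label{inter}
Tv\in\cD\quad\mbox{and}\quad TL_\lambda v=(L_{\tilde\lambda}+a)Tv,\qquad\forall v\in\cD_F,
\end{equation}
if and only if $4a=\tilde\lambda^2-\lambda^2$.
\end{theorem}

Condition \eqref{inter} says that $T$ sends the closed-loop solutions to solutions of $w_t+L_{\tilde\lambda}w+aw=0$ which are hinged at $x=1$. Nothing is required of $w$ at $x=0$. The case $\tilde\lambda=\lambda$, $a\ne0$, $F_1=0$ shows that the Volterra transform sought in \cite{CL} does not exist.

We deduce Theorems \ref{th1} and \ref{th2} from a general result, which also explains why the heat equation behaves differently. Let $\{\varphi_j\}_{j\in\Z^+}$ be an orthonormal basis of a complex Hilbert space $H$. Let $A$ be self-adjoint with $A\varphi_j=\mu_j\varphi_j$, and let $B=\sum_jb_j\varphi_j$. After changing the phases of the $\varphi_j$, the $b_j$ are real. We make the following assumptions, for some $d>0$ and $\rho\in(0,1)$.
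\begin{itemize}
\item[(H1)] No $\mu_j$ is zero, and $\#\{j:\,-t\le\mu_j<0\}=dt^\rho+O(1)$ for $t>0$. Either all the $\mu_j$ are negative ({\it one-sided case}), or $\#\{j:\,0<\mu_j\le t\}=dt^\rho+O(1)$ ({\it two-sided case}).
\item[(H2)] $\inf_{j\ne l}|\mu_j-\mu_l|>0$.
\item[(H3)] $\inf_j|b_j|>0$ and $\sum_jb_j^2/\mu_j^2<\infty$.
\end{itemize}
Let $a\in\C\setminus\{0\}$. We call $T\in\mathcal L(H)$ a {\it backstepping transform} if there are numbers $f_j$ such that the entries $t_{lj}=(T\varphi_j,\varphi_l)$ satisfy
\begin{equation}\label{matrix}
(\mu_j+a-\mu_l)\,t_{lj}=-b_lf_j\quad(j,l\in\Z^+),\qquad \sum_jt_{lj}b_j=b_l\quad (l\in\Z^+),
\end{equation}
the series being absolutely convergent. These are the usual equations $TA+BF=(A-a)T$ and $TB=B$, written in the eigenbasis. They do not change when a real constant is added to $A$. Since $a$ is complex, skew-adjoint systems are covered after multiplication by $i$. Define
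\begin{equation}\label{Delta}
\Delta(z)=\prod_j\Big(1-\frac z{\mu_j}\Big),\qquad \gamma_j=\frac1{b_j\Delta'(\mu_j)}.
\end{equation}

\begin{theorem}\label{th4}
Assume (H1)--(H3), and let $T$ be a backstepping transform.
\begin{enumerate}
\item[(i)] Suppose that the spectrum is two-sided, or one-sided with $\rho<1/2$. Then $\Psi=\sum_j\gamma_j\varphi_j$ lies in the domain of every power of $A$, and
\begin{equation}\label{TP}
T^*P(A)\Psi=P(A+\bar a)\Psi\quad\mbox{for every polynomial }P.
\end{equation}
The union of the spaces $E_n=\spa\{A^m\Psi:\,0\le m<n\}$ is dense in $H$. The closed subspaces invariant under $T$ are exactly $\{0\}$ and $E_n^\perp$, $n\ge0$.
\item[(ii)] Suppose that the spectrum is one-sided with $\rho\ge1/2$. Then the closed $T$-invariant subspaces of finite codimension have bounded codimension. In particular, $T$ is lower triangular in no orthonormal basis indexed by $n\geq 0$.
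\end{enumerate}
\end{theorem}

\begin{remark}
The K-S system is one-sided with $\rho=1/4$. The heat equation with a Dirichlet control is one-sided with $\rho=1/2$. For noncritical lengths, the skew-adjoint Korteweg-de Vries operator of \cite[Section 2]{CLkdv}, with $b_j=|\varphi_j'(L)|$, satisfies (H1)--(H3) in the two-sided case with $\rho=1/3$. Theorem \ref{th4} takes $T$ as given, and in case (ii) it does not describe all the invariant subspaces.
\end{remark}

Let us compare these results with earlier work. The method of \cite{CLkdv,CL} has been extended to Schr\"odinger equations \cite{CGM}, to skew-adjoint operators of any order greater than one \cite{GHXZ}, and to more general linear systems \cite{HL}. In \cite{GHMXZ}, the transform and its inverse were expressed through an infinite Cauchy matrix, and their norms were estimated. For the K-S equation, variable coefficients are treated with two inputs in \cite{BKS}, and a target with a modified second order term is reached in \cite{MK}. These works concern the existence, invertibility and size of the transform. To our knowledge, they neither determine its invariant subspaces nor decide whether a Volterra transform exists for \eqref{ks}. That triangular transformation operators may fail to exist for orders greater than two is known, for variable coefficients, since Matsaev \cite{Matsaev}.

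Our proof represents $H$ as a de Branges space \cite{dB}, written as a space of Cauchy transforms as in \cite{ABB}. There $T^*$ becomes a translation. This is a functional form of the Cauchy matrix formulas of \cite{GHMXZ}, and we use it only as a tool. In case (i) the space contains the polynomials. We show that they are dense, by an argument of the type used in weighted approximation on discrete sets \cite{BS,ABB}. The main step is to prove that every element which is not a polynomial is cyclic for the translation. The ordering and unicellularity theorems of \cite{dB,AB} concern subspaces in which zeros can be divided out, and translation invariance does not give this property beforehand. We use instead a convolution equation on the real axis, in the spirit of Wiener's lemma in Beurling algebras \cite{Domar}. The resulting lattice is the one that Donoghue \cite{Donoghue} found for a weighted shift.

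Section \ref{sec2} constructs the model, and Section \ref{sec3} proves the completeness of $\{A^n\Psi\}$. Theorem \ref{th4} is proved in Section \ref{sec4}, Theorems \ref{th1} and \ref{th2} in Section \ref{sec5}, and Theorem \ref{th3} in Section \ref{sec6}. The appendix contains an estimate of $\Delta$.

\section{The operator $T^*$ as a translation}\label{sec2}

In Sections \ref{sec2}--\ref{sec4} we assume (H1)--(H3). Note that $\sum_j|\mu_j|^{-1}<\infty$. We use the following classical facts on entire functions (see \cite{Boas}).
\begin{itemize}
\item[(E1)] A nonzero entire function of order less than $1$ cannot vanish on an infinite arithmetic progression. If it has no zero, it is constant.
\item[(E2)] If the quotient of two entire functions of order at most $\rho$ is entire, then it has order at most $\rho$.
\item[(E3)] An entire function is a polynomial if it has exponential type zero and polynomial growth on a line, or if it has order less than $1/2$ and polynomial growth on a half-line.
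\end{itemize}
Write $(SG)(z)=G(z+\bar a)$. If $(S-I)^nG=0$, then $G$ coincides with a polynomial on $\bar a\Z$. Hence (E1) gives:
\begin{itemize}
\item[(E4)] If $G$ has order less than $1$ and $(S-I)^nG=0$ for some $n$, then $G$ is a polynomial.
\end{itemize}

Put $\jb z=2+|z|$ and $\delta(z)=\min\{1,\inf_j|z-\mu_j|\}$. Let $U_0(z)=\frac{\pi d}{\sin\pi\rho}\Re z^\rho$, with the principal branch. This function is continuous on $\C$. Define
$$
\begin{array}{llll}
\Sigma=(-\infty,0],& U(z)=U_0(z),& h=\pi d\cot(\pi\rho)&\mbox{in the one-sided case},\\
\Sigma=\R,& U(z)=U_0(z)+U_0(-z),& h=\pi d\cot(\pi\rho/2)&\mbox{in the two-sided case}.
\end{array}
$$
Then $U(x)=h|x|^\rho$ on $\Sigma$, and $U(iy)$ is a positive multiple of $|y|^\rho$ for $y\in\R$. Case (i) of Theorem \ref{th4} is exactly the case $h>0$.

The function $U$ is homogeneous of degree $\rho$ and locally Lipschitz away from $0$. So $|U(\zeta)-U(z)|$ is at most $C|\zeta-z||z|^{\rho-1}$ if $|\zeta-z|\le|z|/2$, and at most $C|\zeta-z|^\rho$ otherwise. With $\theta=(1+\rho)/2$, it follows that
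\begin{align}
|U(\zeta)-U(z)|&\le C|\zeta-z|^\rho&&\mbox{for all }z,\zeta\in\C,\label{U1}\\
|U(\zeta)-U(z)|&\le C|\zeta-z|^\theta\jb z^{\rho-\theta}&&\mbox{if }|\zeta-z|\ge1.\label{U2}
\end{align}
The next lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{lemD}
There is $p>0$ such that
$$
\jb z^{-p}\,\delta(z)e^{U(z)}\le|\Delta(z)|\le\jb z^{p}\,\delta(z)e^{U(z)},\qquad\forall z\in\C.
$$
\end{lemma}

By (H3), $c\le|b_j|\le C|\mu_j|$ with $c>0$. Letting $z\to\mu_j$ in Lemma \ref{lemD}, we get
\begin{equation}\label{gamma}
\log|\gamma_j|=-h|\mu_j|^\rho+O(\log\jb{\mu_j}).
\end{equation}
We can therefore fix $q\in\Z^+$ such that
\begin{equation}\label{q}
\sum_j|\gamma_j|\,|\mu_j|^{-q}e^{h|\mu_j|^\rho}<\infty.
\end{equation}

To $u=\sum_ju_j\varphi_j\in H$ we associate the entire function
$$
\hat u(z)=\Delta(z)\sum_j\frac{b_ju_j}{z-\mu_j}.
$$
We have $|\mu_j|\le\jb z\,|z-\mu_j|/\delta(z)$. The Cauchy-Schwarz inequality, (H3) and Lemma \ref{lemD} then give
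\begin{equation}\label{growth}
|\hat u(z)|\le C|u|_H\jb z^{p+1}e^{U(z)}.
\end{equation}
In particular, $\hat u$ has order at most $\rho$. Evaluating at $\mu_j$, we find
\begin{equation}\label{values}
u_j=\gamma_j\hat u(\mu_j),
\end{equation}
so the map $u\mapsto\hat u$ is injective.

\begin{lemma}\label{lemT}
If $T$ is a backstepping transform, then $\widehat{T^*u}=S\hat u$ for every $u\in H$.
\end{lemma}

\noindent{\it Proof of Lemma \ref{lemT}.}
Let $G_l=\widehat{T^*\varphi_l}$. Write $z+\bar a-\mu_l=(z-\mu_j)+(\mu_j+\bar a-\mu_l)$. The conjugates of the equations \eqref{matrix} give
\begin{equation}\label{Theta}
\frac{(z+\bar a-\mu_l)G_l(z)}{b_l\Delta(z)}
=\frac1{b_l}\sum_jb_j\overline{t_{lj}}\,\frac{z+\bar a-\mu_l}{z-\mu_j}
=1-\sum_j\frac{b_j\overline{f_j}}{z-\mu_j}.
\end{equation}
Hence the entire function $\Theta(z)=(z+\bar a-\mu_l)G_l(z)/b_l$ does not depend on $l$, and so it vanishes at every point $\mu_l-\bar a$. By (E2), $\Theta/S\Delta$ is entire of order at most $\rho$.

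Let $y\to\pm\infty$. Dominated convergence in the middle term of \eqref{Theta} shows that $\Theta(iy)/\Delta(iy)\to1$. Since $\sum_j|iy-\mu_j|^{-1}\to0$, we also have
$$
\frac{\Delta(iy+\bar a)}{\Delta(iy)}=\prod_j\Big(1+\frac{\bar a}{iy-\mu_j}\Big)\to1.
$$
By (E3), $\Theta=S\Delta$. Therefore
$$
G_l(z)=\frac{b_l\Delta(z+\bar a)}{z+\bar a-\mu_l}=\hat\varphi_l(z+\bar a).
$$
The general case follows by linearity and \eqref{growth}.
\endpf

\section{Completeness of $\{A^n\Psi\}$}\label{sec3}

If $h>0$, then \eqref{gamma} shows that $\Psi$ lies in the domain of every power of $A$. This section establishes the following result.

\begin{theorem}\label{thP}
Assume that $h>0$. For every polynomial $P$,
\begin{equation}\label{poly}
\widehat{P(A)\Psi}=P\qquad\mbox{and}\qquad\sum_jb_j\gamma_jP(\mu_j)=0.
\end{equation}
Moreover, the vectors $P(A)\Psi$ are dense in $H$.
\end{theorem}

\noindent{\it Proof of Theorem \ref{thP}.}

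\begin{center}{\bf Step 1: proof of \eqref{poly}}\end{center}

Let $u=P(A)\Psi$. By \eqref{values}, $\hat u-P$ vanishes at every $\mu_j$. So $(\hat u-P)/\Delta$ is entire of order at most $\rho$. It tends to $0$ along the imaginary axis, because $\sum_j|b_ju_j|<\infty$ and $|\Delta(iy)|$ grows faster than any power of $|y|$. By (E3), $\hat u=P$. Then
$$
\sum_jb_ju_j=\lim_{y\to+\infty}\frac{iy\,\hat u(iy)}{\Delta(iy)}=\lim_{y\to+\infty}\frac{iy\,P(iy)}{\Delta(iy)}=0.
$$

\begin{center}{\bf Step 2: proof of the density}\end{center}

Let $g=\sum_jg_j\varphi_j$ be orthogonal to every $A^n\Psi$, and put $\eta_j=\gamma_j\overline{g_j}$. Then $\sum_j\eta_j\mu_j^n=0$ for all $n\ge0$. By Lemma \ref{lemD}, the entire function
$$
G(z)=\Delta(z)\sum_j\frac{\eta_j}{z-\mu_j}
$$
has order at most $\rho$. The identity
$$
\frac1{z-\mu}=\sum_{m=0}^{n-1}\frac{\mu^m}{z^{m+1}}+\frac{\mu^n}{z^n(z-\mu)}
$$
shows that $G(z)=z^{-n}\Delta(z)\sum_j\eta_j\mu_j^n/(z-\mu_j)$ for every $n\ge0$. By Lemma \ref{lemD} and \eqref{q}, there is $C$, independent of $n$ and $x$, such that
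\begin{equation}\label{Gx}
|G(x)|\le C\jb x^pe^{h|x|^\rho}|x|^{-n}\sup_{t>0}t^{n+q}e^{-ht^\rho},\qquad x\in\Sigma\setminus\{0\}.
\end{equation}
For large $|x|$, choose $n$ so that $m=n+q$ is the integer part of $\rho h|x|^\rho$. Then
$$
\sup_{t>0}t^me^{-ht^\rho}=\Big(\frac m{\rho h}\Big)^{m/\rho}e^{-m/\rho}\le e^{1/\rho}|x|^me^{-h|x|^\rho}.
$$
Thus \eqref{Gx} gives $|G(x)|\le C\jb x^{p+q}$ on $\Sigma$. If $\Sigma$ is a half-line, then $\rho<1/2$, since $h>0$. In both cases (E3) shows that $G$ is a polynomial. But $G(\mu_j)=\overline{g_j}/b_j$ tends to $0$. Hence $G=0$ and $g=0$.
\endpf

\section{Proof of Theorem \ref{th4}}\label{sec4}

We first show that differentiation improves the bound \eqref{growth}. Put
$$
\sigma=1-\rho/\theta\in(0,1),\qquad\tau=1/\theta-1\in(0,1).
$$

\begin{lemma}\label{lemC}
Let $u\in H$ and $G=\hat u$. There is $C>0$ such that
$$
|G^{(n)}(z)|\le(Cn^{-\tau})^n\jb z^{p+1-\sigma n}e^{U(z)},\qquad\forall z\in\C,\ \forall n\in\Z^+.
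$$
\end{lemma}

\noindent{\it Proof of Lemma \ref{lemC}.}
Let $R=n^{1/\theta}\jb z^\sigma\ge1$. On the circle $|\zeta-z|=R$ we have $\jb\zeta\le2n^2\jb z$, and $U(\zeta)\le U(z)+Cn$ by \eqref{U2}. Cauchy's inequality and \eqref{growth} give
$$
|G^{(n)}(z)|\le Cn^nR^{-n}(2n^2\jb z)^{p+1}e^{U(z)+Cn},
$$
which implies the lemma.
\endpf

The following proposition is the core of the proof.

\begin{proposition}\label{prop}
Assume that $h>0$, and let $T$ be a backstepping transform. Let $u,g\in H$ with $g\ne0$. If $((T^*)^nu,g)=0$ for every $n\ge0$, then $\hat u$ is a polynomial.
\end{proposition}

\noindent{\it Proof of Proposition \ref{prop}.}
Put $\eta_j=\gamma_j\overline{g_j}$. By \eqref{values},
\begin{equation}\label{pair}
(v,g)=\sum_j\eta_j\hat v(\mu_j),\qquad\forall v\in H.
\end{equation}

\begin{center}{\bf Step 1: a convolution equation}\end{center}

Fix $m\in\Z^+$ with $p+1-\sigma m\le-q$. Let $u^{\sharp}=(T^*-I)^mu$ and $G=\widehat{u^{\sharp}}$. By Lemma \ref{lemT},
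$$
G(z)=(S-I)^m\hat u(z)=\bar a^m\int_{[0,1]^m}\hat u^{(m)}\big(z+\bar a(t_1+\dots+t_m)\big)\,dt_1\cdots dt_m.
$$
Lemma \ref{lemC} and \eqref{U1} give $|G(z)|\le C\jb z^{-q}e^{U(z)}$. Since $|\mu_j|\le\jb{z+\mu_j}\jb z$, a second use of \eqref{U1} yields
$$
|G(z+\mu_j)|\le C\jb z^qe^{C|z|^\rho}\,|\mu_j|^{-q}e^{h|\mu_j|^\rho}.
$$
By \eqref{q}, the series $\Phi(z)=\sum_j\eta_jG(z+\mu_j)$ converges locally uniformly, and $\Phi$ is entire of order at most $\rho$. By \eqref{pair} and the hypothesis,
$$
\Phi(n\bar a)=((T^*)^nu^{\sharp},g)=0,\qquad\forall n\ge0.
$$
By (E1), $\Phi=0$. Differentiating term by term, we obtain
\begin{equation}\label{conv}
\sum_j\eta_jG^{(l)}(z+\mu_j)=0,\qquad\forall z\in\C,\ \forall l\ge0.
\end{equation}

\begin{center}{\bf Step 2: each derivative of $G$ is bounded by the next one}\end{center}

Since $g\neq0$, Theorem \ref{thP} shows that there is a smallest $r\ge0$ such that $\sum_j\eta_j\mu_j^r=(A^r\Psi,g)$ is not zero. Define
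$$
\omega(s)=(2+s)^{-q-r-1}e^{hs^\rho}\quad(s\ge0),\qquad N_n=\sup_{x\in\Sigma}\frac{|G^{(n)}(x)|}{\omega(|x|)}.
$$
By Lemma \ref{lemC}, applied to $u^\sharp$, there is $n_0>r$ such that
\begin{equation}\label{small}
N_n\le(Cn^{-\tau})^n,\qquad\forall n\ge n_0.
\end{equation}

Let $0\le s\le s'$. The weight $\omega$ is positive, continuous and eventually increasing, so $\omega(s)\le C\omega(s')$. By concavity, $(s+s')^\rho\le(s')^\rho+\rho s^\rho$. Since $h>0$ and $\rho<1$, this gives
$$
\omega(s+s')\le\omega(s')e^{h\rho s^\rho}\le C\omega(s')\omega(s).
$$
Combining the two inequalities, we get
\begin{equation}\label{weight}
\omega(|x+t|)\le C\omega(|x|)\,\omega(|\mu|)\qquad\mbox{for all }x,t,\mu\in\R\mbox{ with }|t|\le|\mu|.
\end{equation}

Let $n\ge n_0$ and $x\in\Sigma$. In \eqref{conv}, take $z=x$ and $l=n-r$, and expand each term to order $r$ by Taylor's formula at $x$. The terms of order less than $r$ sum to zero, by the choice of $r$. Thus
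$$
(A^r\Psi,g)\,G^{(n)}(x)=-\sum_j\eta_j\int_0^{\mu_j}(\mu_j-t)^rG^{(n+1)}(x+t)\,dt.
$$
All the points $x+t$ in these integrals belong to $\Sigma$. By \eqref{weight},
\begin{equation}\label{reverse}
N_n\le C_*N_{n+1},\qquad C_*=\frac C{|(A^r\Psi,g)|}\sum_j|\eta_j|\,|\mu_j|^{r+1}\omega(|\mu_j|).
\end{equation}
The constant $C_*$ is finite by \eqref{q}, and it does not depend on $n$.

\begin{center}{\bf Step 3: conclusion}\end{center}

By \eqref{reverse} and \eqref{small}, $N_{n_0}\le C_*^{n-n_0}(Cn^{-\tau})^n$ for every $n\ge n_0$. The right hand side tends to $0$. So $G^{(n_0)}=0$ on $\Sigma$, and $G$ is a polynomial. Hence some power of $S-I$ annihilates $\hat u$. By (E4), $\hat u$ is a polynomial.
\endpf

\noindent{\it Proof of Theorem \ref{th4}.}
A closed subspace is invariant under $T$ if and only if its orthogonal complement is invariant under $T^*$.

(i) Here $h>0$. Theorem \ref{thP} and Lemma \ref{lemT} give \eqref{TP} and the density of $\bigcup_nE_n$. By \eqref{TP}, each $E_n$ is invariant under $T^*$.

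Conversely, let $M$ be a closed $T^*$-invariant subspace other than $\{0\}$ and $H$. Choose $g\ne0$ in $M^\perp$. By Proposition \ref{prop} and \eqref{poly}, every element of $M$ has the form $P(A)\Psi$. The operator $S-I$ lowers the degree of a nonconstant polynomial by exactly one. So, if $P(A)\Psi\in M$ and $\deg P=m$, then $E_{m+1}\subset M$. Since $M\ne H$ and $\bigcup_nE_n$ is dense, the degrees that occur are bounded. If $m$ is the largest of them, then $M=E_{m+1}$.

(ii) Here $h\le0$. Let $M$ be a finite dimensional $T^*$-invariant subspace, and let $u\in M$ be an eigenvector of $T^*$, with eigenvalue $c$. Then $\hat u(z+\bar a)=c\hat u(z)$. One zero of $\hat u$ would produce an arithmetic progression of zeros. By (E1), $\hat u$ is a nonzero constant, and so $c=1$. Hence $T^*-I$ is nilpotent on $M$. By (E4), $\hat v$ is a polynomial for every $v\in M$.

By \eqref{values}, \eqref{gamma} and $h\le0$, there is $p_1$, independent of $M$ and $v$, such that $|\hat v(\mu_j)|\le|v|_H\jb{\mu_j}^{p_1}$ for all $j$. Thus $\deg\hat v\le p_1$, and $\dim M\le p_1+1$. Finally, if $T$ were lower triangular in an orthonormal basis, the tails of this basis would span invariant subspaces of every finite codimension.
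\endpf

\section{Proof of Theorems \ref{th1} and \ref{th2}}\label{sec5}

We return to \eqref{ks} and assume \eqref{nonres}. We work with complex valued functions. The real case follows by complexification. The solutions of \eqref{ks} belong to $C^0([0,+\infty);L^2(0,1))$ (see \cite[Appendix A]{CL}). Integrations by parts give, for every real $\varphi\in D(A)$,
\begin{equation}\label{weak}
\frac d{dt}(v,\varphi)=(v,A\varphi)-f(t)\varphi'(0).
\end{equation}
Thus $b_j=-\varphi_j'(0)=-\sqrt2j\pi$.

We need only the following description of $K$, established in \cite[Section 2, Step 2]{CL}. There is a bounded sequence $\{c_j\}$ such that
\begin{equation}\label{CLK}
(I-K)\varphi_j=\frac{ac_j}{\varphi_j'(0)}\sum_l\frac{\varphi_l'(0)}{\mu_j+a-\mu_l}\varphi_l\quad(j\in\Z^+),\qquad
\sum_j\frac{ac_j}{\mu_j+a-\mu_l}=1\quad(l\in\Z^+).
\end{equation}

\noindent{\it Proof of Theorem \ref{th1}.}
By \eqref{CLK}, $T=I-K$ satisfies \eqref{matrix} with $f_j=-ac_j/b_j$. Fix $c>\max_j\mu_j$. Since $\lambda\notin\cN$, the $\mu_j$ are distinct. Their gaps tend to infinity, and $(c-\mu_j)^{1/4}=j\pi+O(1/j)$. So $A-c$ and $B$ satisfy (H1)--(H3) in the one-sided case, with $\rho=1/4$ and $d=1/\pi$.

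It remains to compute the vector $\Psi$ associated with $A-c$. Put $\xi_j=j^2\pi^2$ and
$$
\Delta_0(z)=\prod_j\frac{z-\mu_j}{\xi_j^2},\qquad\Pi(\xi)=\prod_j\Big(1-\frac\xi{\xi_j}\Big)=\frac{\sin\sqrt\xi}{\sqrt\xi}.
$$
The function \eqref{Delta} for $A-c$ is a constant multiple of $\Delta_0(z+c)$. The factorization $\lambda\xi-\xi^2-\mu_j=(\xi_j-\xi)(\xi_j-\lambda+\xi)$ gives
$$
\Delta_0(\lambda\xi-\xi^2)=\Pi(\xi)\Pi(\lambda-\xi).
$$
Differentiating at $\xi=\xi_j$, we find
$$
(\lambda-2\xi_j)\Delta_0'(\mu_j)=\frac{(-1)^j}{2\xi_j}\,\frac{\sinh s_j}{s_j}.
$$
Since $\Delta_0'(\mu_j)$ is continuous in $\lambda$, this also determines its value when $\lambda=2\xi_j$. It follows that
$$
\sum_j\frac{\varphi_j}{b_j\Delta_0'(\mu_j)}=2\pi\psi.
$$
So $\Psi$ is a nonzero multiple of $\psi$, and $E_n=\spa\{e_0,\dots,e_{n-1}\}$. The operators $K$ and $I-K$ have the same invariant subspaces. The theorem now follows from Theorem \ref{th4} (i).
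\endpf

\noindent{\it Proof of Theorem \ref{th2}.}
The second identity in \eqref{poly} says that $(P(A)\psi)'(0)=0$ for every polynomial $P$. Hence, for real $P$, \eqref{weak} becomes
\begin{equation}\label{ddt}
\frac d{dt}(v,P(A)\psi)=(v,AP(A)\psi).
\end{equation}
Taking $P=P_n$ and using \eqref{rec}, we get \eqref{chain}.

By \eqref{TP}, $(I-K)^*e_n=P_n(A+a)\psi$. So $w_n=(v,P_n(A+a)\psi)$, and in particular $w_0=v_0$. By \eqref{ddt}, and by \eqref{rec} at the point $z+a$,
$$
\dot w_n+aw_n=\big(v,(A+a)P_n(A+a)\psi\big)=\alpha_{n-1}w_{n-1}+\beta_nw_n+\alpha_nw_{n+1}.
$$
This is \eqref{back}. Finally, $K^*e_n=\sum_{m<n}\kappa_{nm}e_m$. Expanding $k\in L^2((0,1)\times(0,1))$ in the orthonormal basis $\{e_n(x)e_m(y)\}$ gives \eqref{kernel}.
\endpf

Let us also locate the control, as announced in Remark \ref{rem1}. Let $v\in\cD$ with $v(0)=0$. Put $\chi=\varphi_1/\varphi_1'(0)$ and $\chi_n=(\chi,e_n)$. Integrations by parts give
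$$
v''(0)=(L_\lambda v,\chi)+(v,A\chi),\qquad(L_\lambda v,e_n)=-(v,Ae_n).
$$
We expand the two scalar products of the first identity in the basis $\{e_n\}$. By \eqref{rec}, the partial sums telescope, and we obtain
\begin{equation}\label{infinity}
v''(0)=\lim_{n\to\infty}\alpha_n(v_n\chi_{n+1}-v_{n+1}\chi_n).
\end{equation}

\section{Proof of Theorem \ref{th3}}\label{sec6}

This section is independent of the previous ones. We replace $x$ by $1-x$, so that the hinged end is $x=0$ and the feedbacks act at $x=1$. An operator of Volterra type then satisfies
\begin{equation}\label{causal}
|Tv|_{L^2(0,s)}\le|T|_{\mathcal L(L^2(0,1))}|v|_{L^2(0,s)},\qquad\forall s\in(0,1).
\end{equation}
Put $\epsilon=(\tilde\lambda^2-\lambda^2)/4-a$, and note that $L_\lambda=(\partial_x^2+\lambda/2)^2-\lambda^2/4$.

\medskip
\noindent{\it Proof of Theorem \ref{th3}.}
{\it The ``if'' part.} Let $\epsilon=0$ and $\beta=(\lambda-\tilde\lambda)/2$. The backstepping kernel of the heat equation \cite[Chapter 4]{KS} is a smooth function $\ell$ on $\{0\le y\le x\le1\}$ such that
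$$
\ell_{xx}-\ell_{yy}=\beta\ell,\qquad\ell(x,0)=0,\qquad\ell(x,x)=-\beta x/2.
$$
Set $(Tv)(x)=v(x)-\int_0^x\ell(x,y)v(y)dy$. Two integrations by parts show that
$$
T(\partial_x^2+\lambda/2)v=(\partial_x^2+\tilde\lambda/2)Tv\qquad\mbox{for }v\in H^2(0,1)\mbox{ with }v(0)=0.
$$
If $v\in\cD$, this applies both to $v$ and to $v''+\lambda v/2$, and \eqref{inter} follows.

{\it The ``only if'' part.} Let $\epsilon\ne0$, and let $T$ be of Volterra type and satisfy \eqref{inter}. We show that $T=0$.

\begin{center}{\bf Step 1: removal of the feedbacks}\end{center}

Fix $s\in(0,1)$. On the smooth functions $\phi$ supported in $(s,1]$, consider the map
$$
\phi\mapsto(\phi(1)-F_1\phi,\ \phi''(1)-F_2\phi)\in\C^2.
$$
It is onto, since no nontrivial combination of $\phi(1)$ and $\phi''(1)$ is continuous for the $L^2$ norm. Hence every $v\in\cD$ coincides on $(0,s)$ with an element of $\cD_F$.

For $r\in\C$, let $u_r(x)=\sin(rx)/r$ and $y_r=Tu_r$. We have $u_r\in\cD$ and $L_\lambda u_r=(r^4-\lambda r^2)u_r$. By \eqref{causal} and \eqref{inter}, $y_r\in H^4(0,s)$ for every $s<1$, and
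\begin{equation}\label{ode}
(\partial_x^2+\tilde\lambda/2)^2y_r=W(r)y_r\ \mbox{ in }(0,1),\qquad y_r(0)=y_r''(0)=0,
\end{equation}
where $W(r)=(r^2-\lambda/2)^2+\epsilon$.

\begin{center}{\bf Step 2: the Cauchy data of $y_r$ are polynomials in $r$}\end{center}

We have $|u_r(x)|\le e^{x|\Im r|}$ on $(0,1)$. By \eqref{ode}, the interpolation inequality for intermediate derivatives and \eqref{causal},
\begin{equation}\label{H4}
|y_r|_{H^4(0,s)}\le C_s\jb r^4|y_r|_{L^2(0,s)}\le C_s'\jb r^4e^{s|\Im r|}.
\end{equation}
The map $r\mapsto y_r$ is entire with values in $L^2(0,s)$ and locally bounded in $H^4(0,s)$. So it is entire with values in $H^4(0,s)$. Hence
$$
X(r)=y_r'(0),\qquad Y(r)=y_r'''(0)+\frac{\tilde\lambda}2y_r'(0)
$$
are entire. Since $s>0$ is arbitrary in \eqref{H4}, they have exponential type zero. They also have polynomial growth on $\R$. By (E3), they are polynomials.

\begin{center}{\bf Step 3: these polynomials vanish}\end{center}

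Let $r$ be real and large. Put $R=\sqrt{W(r)}$ and $m=(R-\tilde\lambda/2)^{1/2}$, so that $m/r\to1$ as $r\to+\infty$. By \eqref{ode}, the function $z_r=y_r''+(\tilde\lambda/2+R)y_r$ solves $z_r''=m^2z_r$, with $z_r(0)=0$. Therefore
$$
z_r(x)=\big(Y(r)+RX(r)\big)\frac{\sinh(mx)}m.
$$
On the other hand, \eqref{H4} gives $|z_r|_{L^2(0,1/2)}\le Cr^6$. Hence $Y+RX=O(e^{-r/4})$. Multiplying by $Y-RX$, we see that the polynomial $Y^2-WX^2$ tends to $0$ as $r\to+\infty$. Thus
$$
Y^2=WX^2.
$$
Since $\epsilon\ne0$, the zeros of $W$ correspond to two distinct values of $r^2$. At least one of these values is not $0$, so $W$ has a simple zero. Comparing the parities of the multiplicities at this zero, we get $X=Y=0$.

By \eqref{ode}, $y_r=0$ for every $r$. The functions $u_{j\pi}$, $j\in\Z^+$, are complete in $L^2(0,1)$. Hence $T=0$.
\endpf

\appendix
\section{Estimate of the product $\Delta$}\label{app}

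\noindent{\it Proof of Lemma \ref{lemD}.}
We must show that, away from the $\mu_j$,
\begin{equation}\label{logD}
\log|\Delta(z)|=U(z)+\log\delta(z)+O(\log\jb z).
\end{equation}

First let $|\Im z|\ge1$, so that $\delta(z)=1$. In the one-sided case, put $n(t)=\#\{j:\,|\mu_j|\le t\}$. Then
$$
\log\Delta(z)=\int_0^\infty\frac{z\,n(t)}{t(t+z)}\,dt,\qquad\frac{\pi z^\rho}{\sin\pi\rho}=\int_0^\infty\frac{z\,t^\rho}{t(t+z)}\,dt.
$$
By (H1), and since $n$ vanishes near $0$, we have $|n(t)-d\,t^\rho|\le C\min\{1,t^\rho\}$. Splitting the integrals at $|z|/2$ and $2|z|$, we obtain
$$
\big|\log|\Delta(z)|-U_0(z)\big|\le C\Big(\int_0^{|z|/2}\frac{\min\{1,t^\rho\}}t\,dt+\int_{|z|/2}^{2|z|}\frac{dt}{|t+z|}+\int_{2|z|}^\infty\frac{|z|}{t^2}\,dt\Big)\le C\log\jb z.
$$
In the two-sided case, we apply this estimate at $z$ for the negative zeros and at $-z$ for the positive ones.

Now let $z=x+iy$ with $|y|<1$, and put $z'=x+i$. Then
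$$
\log\Big|\frac{\Delta(z')}{\Delta(z)}\Big|=\frac12\sum_j\log\frac{(x-\mu_j)^2+1}{(x-\mu_j)^2+y^2}.
$$
The contribution of an eigenvalue nearest to $x$ is $-\log\delta(z)+O(1)$. The contribution of any other $\mu_j$ lies between $0$ and $\frac12(x-\mu_j)^{-2}$. By (H2), the sum of these is bounded uniformly in $x$. Finally $U(z')-U(z)=O(1)$ by \eqref{U1}. So \eqref{logD} at $z$ follows from \eqref{logD} at $z'$.
\endpf

\end{document}
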